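# Local Controllability on an Open Set for Generic $N$-Link Horizontal Planar Manipulators with Any Number of Unactuated Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which joints of a frictionless $N$-link horizontal planar manipulator need motors if it is to be small-time locally controllable (STLC), with bounded torques, from a nonempty open set of equilibrium configurations. The link parameters are assumed generic, that is, outside the zero set of a polynomial. Earlier results for these manipulators mainly concern one unactuated joint or special mass distributions. Three results are proved: 1) a placement of motors has this property if and only if the first joint is actuated and an explicit counting condition of Hall type holds, and otherwise STLC fails at almost every configuration; 2) for $N\ge5$ the least possible number of motors is exactly $\lceil (N+7)/5\rceil$; 3) a suitable placement with $4\lfloor (N-1)/7\rfloor$ unactuated joints is STLC from almost every equilibrium. The proofs rest on a banded structure of the quadratic forms that drive the unactuated momenta.

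## I. Introduction

An underactuated manipulator has fewer motors than joints, either by design or after a failure. When it moves in a horizontal plane, every rest state is an equilibrium and the linearization there is uncontrollable. Whether a small error can be corrected by a small maneuver is then a question of small-time local controllability (STLC). A designer wants to know how many motors this requires and where they should go.

The case of one unactuated joint has received most of the attention. For two links, the work in [1] showed that the STLC equilibria form a set of dimension at most one. Three-link models were studied in [2], [3], [4]. The work in [5] proved that an $N$-link model is globally controllable exactly when its first joint is actuated, and [6] gave an STLC test for mechanical systems with one missing input. The starting point of the present paper is the work of Chen and Goodwine [7]. They computed the relevant Lie brackets for the full $N$-link dynamics with one unactuated joint, and obtained STLC from a subset of equilibria when $N\geq3$ and the first joint is actuated.

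For many unactuated joints, positive results are known for special designs. The work in [8], [9] controls a chain of unactuated links with two inputs when each link is hinged at the center of percussion of the previous one. The work in [10] obtains differential flatness with one or two motors for a special inertia distribution. There are also general criteria for STLC, in terms of Lie brackets [11], [12] and vector-valued quadratic forms [13]. They apply to a given system at a given point, and leave open which placements of motors can satisfy them.

This paper answers the placement question for generic link parameters. Say that an unactuated joint *sees* the two nearest motors on each side of it, or fewer near the ends of the arm. It also sees every pair of these motors, including a motor paired with itself, and so sees at most ten pairs. We prove that the arm is STLC from a nonempty open set of equilibrium configurations if and only if

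> the first joint is actuated, and every nonempty set of unactuated joints sees more pairs of motors than it has members.

It follows that about one motor for every five joints is necessary and sufficient.

The two pointwise tests we use are of the type developed in [13]. The main work is to find the rank of the quadratic forms in these tests for every placement, and to show that they can be balanced. For this we borrow Rado's theorem [14] and Lovász's method of cutting subspaces by a generic hyperplane [15]. The basis that reveals the banded structure is modeled on B-splines.

Section II recalls the tools and Section III sets up the model. Section IV analyzes a degenerate model, and Section V passes from it to the main results.

## II. Tools for Nonlinear Controllability

Consider an analytic system

$$\dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad |u_i|\le 1,\qquad f_0(x_0)=0. \tag{1}$$

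It is STLC from $x_0$ if, for every $T>0$, the states reachable from $x_0$ in time at most $T$ form a neighborhood of $x_0$. Torques are bounded throughout this paper, and the results hold for every positive bound.

The degree of a bracket is its number of factors. A bracket is *bad* if $f_0$ occurs an odd number of times and each other field an even number of times. Its *symmetrization* is its sum over all permutations of $f_1,\dots,f_m$.

**Theorem 1** (from [11]). *Suppose that the brackets of $f_0,\dots,f_m$ span the tangent space at $x_0$. Suppose also that, at $x_0$, the symmetrization of every bad bracket is a linear combination of brackets of lower degree. Then (1) is STLC from $x_0$.*

**Theorem 2** (from [14]). *Let $V_1,\dots,V_r$ be subspaces of a finite-dimensional vector space. There are linearly independent representatives $R_j\in V_j$ if and only if $\dim\sum_{j\in J}V_j\ge|J|$ for every $J\subset\{1,\dots,r\}$.*

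We also use the *exchange principle*. If one member of an independent list lies in the span of a set, it can be replaced by some element of that set without losing independence.

## III. $N$-Link Model

### A. Dynamics

Joint 1 is fixed, and link $k$ runs from joint $k$ to joint $k+1$, where joint $N+1$ means the tip. Link $k$ has mass $\mu_k>0$, central moment of inertia $I_k>0$ and length $l_k>0$. As in [7], its center of mass lies on its axis, at distance $l_{c_k}$ from joint $k$. There is no gravity and no friction. With $\rho_k=l_{c_k}/l_k$, define

$$s_k=\mu_k\rho_k+\sum_{j>k}\mu_j,\qquad \kappa_k=\frac{I_k}{l_k^2}-\mu_k\rho_k(1-\rho_k),\qquad \gamma_k=\frac1{\kappa_k},\qquad \sigma_k=\frac{\gamma_k}{l_k}.$$

A *generic arm* is one whose parameters $(\mu_k,I_k,l_k,l_{c_k})$ avoid the zero set of a certain nonzero polynomial depending only on $N$. In particular, all $\kappa_k\neq0$.

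Identify the plane with $\mathbb C$ and write $\alpha\cdot\beta=\operatorname{Re}(\bar\alpha\beta)$. Linear algebra is over $\mathbb R$. Let $q_k$ be the joint angles and $p_k$ their conjugate momenta, with $p_{N+1}=0$. Put $\theta_k=q_1+\dots+q_k$, $n_k=\mathrm i e^{\mathrm i\theta_k}$ and $w_k=l_k\dot\theta_kn_k$. Define

$$v_k=\sum_{j<k}w_j,\qquad c_k=\sum_{j\ge k}s_jw_j,\qquad \xi_k=(v_k,c_k),\qquad F_k=s_kv_k+c_k=s_kv_{k+1}+c_{k+1}.$$

Thus $v_1=0$ and $c_{N+1}=0$. Appendix A shows that, with joint torques $\tau_k$,

$$\dot p_k=Q(\xi_k)+\tau_k,\qquad Q(v,c)=\operatorname{Im}(v\bar c), \tag{2}$$

$$w_k=\big(\sigma_k(p_k-p_{k+1})-\gamma_k\,n_k\cdot F_k\big)n_k. \tag{3}$$

Set $X_k=(n_k,-s_kn_k)$ and $G_k(v,c)=(v,c)-\gamma_k\big(n_k\cdot(s_kv+c)\big)X_k$. The map $G_k$ is invertible, fixes $X_k$, and preserves $s_kv+c$. Eq. (3) becomes

$$\xi_{k+1}=G_k\xi_k+\sigma_k(p_k-p_{k+1})X_k. \tag{4}$$

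We treat $\pi=(s_k,\gamma_k,\sigma_k)_{k\le N}$ as free real variables and call $(\pi,\theta)$ the *data*. The linear system (3) determines $w$ from $p$ for every physical arm, and also near the nonphysical value $\gamma=0$. Its solution is rational in $\pi$, $\cos\theta_k$ and $\sin\theta_k$.

*Generic data* avoid the zero set of a nonzero function that is polynomial in these quantities. A lower bound on a rank that holds for one choice of data holds for generic data. The physical parameters map rationally onto a set of $\pi$ with nonempty interior. Hence a property of generic data holds, for a generic arm, at all configurations outside a proper analytic subset.

### B. Two Tests for STLC

Let $A=\{a_1<\dots<a_m\}$ be the actuated joints and $P$ the unactuated joints. Let

$$Y=\{p:\ p_k=0\text{ for all }k\in P\},$$

with coordinates $z_i=p_{a_i}$. From now on $\xi_k$ and $F_k$ are regarded as linear functions on $Y$. A *form* is a real quadratic form on $Y$, and $Q_k=Q(\xi_k)$.

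For a real symmetric matrix $\Sigma$ and a real or complex quadratic $R=\sum R_{ij}z_iz_j$, put $\langle\Sigma,R\rangle=\sum\Sigma_{ij}R_{ij}$. We say that $\Sigma$ *annihilates* $R$ if this number is zero. The space of forms annihilated by $\Sigma$ is denoted $\Sigma^\perp$. The following tests are proved in Appendix B.

**Proposition 1.**

*(i) Suppose that at $q_0$ the forms $Q_k$, $k\in P$, are independent and are annihilated by a positive definite $\Sigma$. Then the arm is STLC from $(q,0)$ for all $q$ near $q_0$.*

*(ii) Suppose there are $\varepsilon>0$ and a continuous function $\lambda(q)\neq0$ such that, for all $q$ near $q_0$,*

$$\sum_{k\in P}\lambda_k(q)Q_k\ge\varepsilon\sum_{k\in P}|\xi_k|^2\quad\text{on }Y.$$

*Then the arm is not STLC from $(q_0,0)$.*

### C. Actuator Configurations

If the first joint is unactuated, (2) shows that $p_1$ is conserved. We therefore assume $a_1=1$ until Theorem 3.

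*Gap* $g$, for $1\le g\le m$, consists of the unactuated joints between $a_g$ and $a_{g+1}$, where $a_{m+1}=N+1$. Let $\nu_g\geq0$ be its size. The motors and the pairs seen from this gap are

$$\Lambda_g=\{g-1,g,g+1,g+2\}\cap\{1,\dots,m\},\qquad E_g=\{(i,j):\ i\le j,\ \ i,j\in\Lambda_g\}.$$

For a set $J$ of gaps, let $E(J)=\bigcup_{g\in J}E_g$. For $P'\subset P$, let $E(P')$ be the union of $E_g$ over the gaps that meet $P'$.

**Definition.** The placement $A$ is *admissible* if $1\in A$ and $|E(P')|>|P'|$ for every nonempty $P'\subset P$.

To see where these pairs come from, put $\eta_k=\xi_k+\sigma_{k-1}p_kX_{k-1}$, with $\sigma_0X_0=0$. Then $\eta_k=\xi_k$ for $k\in P\cup\{1,N+1\}$, and (4) reads

$$\eta_{k+1}=G_k\big(\eta_k+p_k(\sigma_kX_k-\sigma_{k-1}X_{k-1})\big). \tag{5}$$

Define $\xi^{(g)}=(v^{(g)},c^{(g)})=\eta_{a_g+1}$ and $Q^{(g)}=Q(\xi^{(g)})$. Every $\xi_k$ in gap $g$ is an invertible linear function of $\xi^{(g)}$. Let $S_g$ be the space of all forms that are quadratic functions of $\xi^{(g)}$.

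Define vectors in $\mathbb C^2=\mathbb R^4$ by

$$\zeta_i=(G_{a_i-1}\cdots G_1)^{-1}(\sigma_{a_i}X_{a_i}-\sigma_{a_i-1}X_{a_i-1}),\qquad 1\le i\le m.$$

Let $\zeta_{-1}=(0,1)$ and $\zeta_0=(0,\mathrm i)$, and let $\zeta_{m+1},\zeta_{m+2}$ be the images of $(1,0),(\mathrm i,0)$ under $(G_N\cdots G_1)^{-1}$. The data are *regular* if any four consecutive $\zeta_i$ are independent. Section IV-A shows that generic data are regular.

**Lemma 1.** *For regular data there are linear coordinates $y_1,\dots,y_m$ on $Y$, continuous in the data, such that the real components of $\xi^{(g)}$ have the same span as $\{y_i:i\in\Lambda_g\}$. Hence the monomials $y_iy_j$ with $(i,j)\in E(J)$ form a basis of $\sum_{g\in J}S_g$.*

*Proof.* By (5) and the conditions $v_1=c_{N+1}=0$, the space $Y$ is identified with the space of linear relations $\sum_{i=-1}^{m+2}z_i\zeta_i=0$. Under this identification,

$$\xi^{(g)}=G_{a_g}\cdots G_1\sum_{i\le g}z_i\zeta_i.$$

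For $1\le j\le m$, there is a unique relation $r_j$ among $\zeta_{j-2},\dots,\zeta_{j+2}$ with first coefficient $1$. Its last coefficient is nonzero. These $m$ relations are independent, so they form a basis of $Y$. Let $y_j$ be the dual basis.

If $j\notin\Lambda_g$, the partial sum of $r_j$ up to $g$ is empty or complete, so $\xi^{(g)}(r_j)=0$. Now suppose that $\xi^{(g)}$ vanishes on a combination of the $r_j$ with $j\in\Lambda_g$. That combination splits into two relations, supported in $[g-3,g]$ and $[g+1,g+4]$. Both are zero by regularity. ∎

### D. Inner Links

Link $k$ is *inner* if $k\in P$ and $k+1\in P\cup\{N+1\}$. A nonempty gap $g<m$ has $\nu_g-1$ inner links, and gap $m$ has $\nu_m$. For an inner link, (3) gives

$$Q(\xi_{k+1})-Q(\xi_k)=\operatorname{Im}(w_k\bar F_k)=\tfrac12\gamma_kD_k,\qquad D_k=\operatorname{Im}(\bar n_k^2F_k^2). \tag{6}$$

The *reduced forms* are the $Q^{(g)}$ of the nonempty gaps $g<m$, together with the $D_k$ of the inner links. There are $\nu_g$ of them in gap $g$. When all $\gamma_k\ne0$, Eq. (6) and $Q(\xi_{N+1})=0$ show that they span the same space as the $Q_k$ of that gap.

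An inner link with $\gamma_k=0$ is called *idle*. It has $w_k=0$ on $Y$, so its values $s_k,n_k$ and its position among the inner links of its gap affect no other reduced form. The parameter $\sigma_k$ of an inner link plays no role on $Y$.

## IV. Skeleton Model

A *skeleton* is a choice of data in which all inner links are idle. In a skeleton, $\xi_k=\xi^{(g)}$ throughout gap $g$, and $c^{(m)}=0$. This section proves the counting result for skeletons that underlies both directions of the main theorem.

### A. The Case $\gamma=0$

Suppose that all $\gamma_k=0$, and put $x_k=\sigma_kn_k$ and $x_0=0$. Then $\zeta_i=(b_i,-d_i)$ for $1\le i\le m$, where

$$b_i=x_{a_i}-x_{a_i-1},\qquad d_i=s_{a_i}x_{a_i}-s_{a_i-1}x_{a_i-1},$$

and

$$\xi^{(g)}=\Big(\sum_{i\le g}z_ib_i,\ \sum_{i>g}z_id_i\Big),\qquad Q^{(g)}=\sum_{i\le g<j}\operatorname{Im}(b_i\bar d_j)z_iz_j. \tag{7}$$

The points $\sigma_kX_k$ can be chosen independently on the cone $\{Q=0,\ v\ne0\}$, which spans $\mathbb R^4$. A line of generic direction through a point of this cone meets it in a second point. Choosing the points in order, we can take $\zeta_1$ anywhere on the cone, and then take the directions of $\zeta_2,\dots,\zeta_m$ in a dense set.

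This has two consequences. First, since $\zeta_{-1},\zeta_0,\zeta_{m+1},\zeta_{m+2}$ are independent, generic data with $\gamma=0$ are regular. So are generic skeletons and generic data. Second, $d_1$ does not occur in (7), and rescaling $\zeta_i$ only rescales $z_i$. When computing generic ranks from (7), we may therefore treat all $b_i,d_i$ as independent variables.

### B. Counting Independent Forms

Let $\mathcal U_0$ be the span of the real and imaginary parts of $v^2,vc,c^2$, and let $\mathcal U=\mathcal U_0+\mathbb RQ$. In the ten-dimensional space of real quadratic functions on $\mathbb C^2$, a complement of $\mathcal U$ is spanned by $|v|^2$, $v\cdot c$ and $|c|^2$. If $F,F'$ are real combinations of $v,c$, and $\alpha,\beta\in\mathbb C$, then

$$(\alpha\cdot F)(\beta\cdot F')\equiv\tfrac12(\alpha\cdot\beta)(F\cdot F')\pmod{\mathcal U}. \tag{8}$$

Write $\mathcal U(\xi)$ and $\mathcal U_0(\xi)$ for the spaces of forms obtained by substituting $\xi$, and put $U_g=\mathcal U(\xi^{(g)})$. An idle link placed where the value is $\xi=(v,c)$ has the form $\operatorname{Im}(\bar n^2(sv+c)^2)$. As $n$ varies and $s$ ranges over any interval, these forms span $\mathcal U_0(\xi)$.

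The next lemma is proved in Appendix C.

**Lemma 2.** *A generic skeleton has the following properties.*

*(a) If $|g-h|\le2$, then $S_g\subset U_g+S_h$.*

*(b) The codimension of $U_g$ in $S_g$ is at most $3$. It is at most $1$ for $g\in\{1,m\}$, and is $0$ for $g=m-1$. Moreover, $U_m+\mathbb Ry_i^2=S_m$ for each $i\in\Lambda_m$.*

*(c) If a set $C$ of gaps contains $1$ and $m$, and its consecutive members differ by at most $2$, then $\sum_{g\in C}U_g=\sum_{g\in C}S_g$.*

*(d) For every set $K$ of gaps, the forms $Q^{(g)}$ with $g<m$ and $E_g\not\subset E(K)$ are independent modulo $\sum_{h\in K}S_h$. If $m=2$, then also $Q^{(1)}\notin U_2$.*

**Lemma 3.** *Fix a generic skeleton. For each gap $g$, list $\omega_g$ subspaces, each of the kind $\mathbb RQ^{(g)}$, $U_g$ or $S_g$. Assume that*

1. *for $g<m$, at most one is of the first kind, and at most four are of the first two kinds;*
2. *for $g=m$, none is of the first kind, and at most two are of the second;*
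3. *$\sum_{g\in J}\omega_g\le|E(J)|$ for every set $J$ of gaps.*

*Then the listed subspaces have independent representatives.*

*Proof.* Every sublist satisfies the same assumptions. By Theorem 2, it suffices to show that the sum of the listed spaces has dimension at least $\sum_g\omega_g$.

Let $S$ be the sum of the listed spaces of the second and third kinds. Put

$$J=\{g:S_g\subset S\},\qquad J'=\{g\notin J:U_g\text{ is listed}\},\qquad K=J\cup J'.$$

Then $S=\sum_{g\in J}S_g+\sum_{g\in J'}U_g$. By assumption 3, it is enough to prove the lower bound

$$|E(J)|+\sum_{g\notin J}\omega_g. \tag{9}$$

For $m=1$ this follows from $U_1=S_1$. For $m=2$ we have $U_1=S_1=S_2$. So either $J=\{1,2\}$, or the list is part of $(\mathbb RQ^{(1)},U_2,U_2)$ and Lemma 2(d) applies. Now let $m\ge3$.

*Gaps outside $K$.* Such a gap lists at most $\mathbb RQ^{(g)}$. By Lemma 2(d), each listed $Q^{(g)}$ with $E_g\not\subset E(K)$ adds one dimension to $S$.

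Consider the remaining gaps $g\notin K$ with $\omega_g=1$, for which $E_g\subset E(K)$. For $2\le g\le m-2$, the pair $(g-1,g+2)$ is seen from no other gap. So either $g=1$ and $2\in K$, or $g=m-1$ and $m-2\in K$. In both cases the neighbor $h$ has $S_g\subset S_h$. Since $g\notin J$, it follows that $h\in J'$. We call $g$ *attached* to $h$.

*Gaps in $J'$.* Split $J'$ into *clusters*, the maximal subsets whose consecutive members differ by at most $2$. By Lemma 2(b) and (c), no cluster contains $m-1$, and none contains both $1$ and $m$.

For a cluster $C$, let $\delta(C)$ be the codimension of $\sum_CU_g$ in $\sum_CS_g$. By Lemma 2(a), completing a single $U_g$ to $S_g$ completes the whole cluster. Thus $\delta(C)\le3$, and $\delta(C)\le1$ if $C$ contains $1$ or $m$.

Every gap of $K\setminus C$ is at distance at least $3$ from $C$. For gaps in $J$ this follows from Lemma 2(a). Hence $E(C)$ shares at most one pair with $E(K\setminus C)$ at each end. A shared pair on the left requires $\min C\ge4$, and one on the right requires $\max C\le m-3$.

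Let $o(C)$ be the number of shared pairs, except that $o(\{m\})=0$. Then

$$\dim S\ge|E(K)|-\sum_C\delta(C)\ge|E(J)|+\sum_C\big(|E(C)|-o(C)-\delta(C)\big).$$

To justify the exception, note that the cluster $\{m\}$ can share only $(m-1,m-1)$. This pair is not in $E(J)$, since Lemma 2(b) would then put $m$ in $J$. If another cluster shares it, it has already been subtracted there.

To obtain (9), it remains to check that

$$|E(C)|\ge o(C)+\delta(C)+\sum_{g\in C}\omega_g+\#\{\text{gaps attached to }C\}. \tag{10}$$

Suppose that $C$ has $j\ge1$ gaps in $[2,m-2]$. Then $|E(C)|\ge4j+6$, and these gaps contribute at most $4j$ to the right side. At a given end, a shared pair and an attached gap cannot both occur. The other contributions are therefore bounded as follows.

| | Left end | Right end | $\delta(C)$ |
|---|---|---|---|
| $1\in C$ | $4$ | $1$ | $1$ |
| $m\in C$ | $1$ | $2+1$ | $1$ |
| $1,m\notin C$ | $1$ | $1$ | $3$ |

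Each row sums to at most $6$, so (10) holds. The only other clusters are $\{1\}$ and $\{m\}$. For them, (10) follows from $6\ge4+1+1$ and $3\ge2+1$. ∎

## V. Skeleton to $N$-Link Model

### A. Rank Analysis

Two inner links that are not idle make all of $S_g$ available.

**Lemma 4.** *Let $k<k'$ be inner links of gap $g$ with $\gamma_k\gamma_{k'}\ne0$ and $s_k\ne s_{k'}$, and let the other inner links of the gap be idle. Let $\xi,\xi',\xi''$ be the values of $\xi_j$ before, between and after these two links. Then*

$$\mathcal U(\xi)+\mathcal U(\xi')+\mathcal U(\xi'')=S_g.$$

*Proof.* Write $\xi'=(v,c)$ and use the coordinates $F=s_kv+c$ and $F'=s_{k'}v+c$. Modulo $\mathcal U(\xi')$, the space $S_g$ is spanned by $|F|^2$, $F\cdot F'$ and $|F'|^2$.

Passing to $\xi''$ preserves $F'$ and replaces $F$ by $\tilde F=F+\epsilon(n\cdot F')n$, where $n=n_{k'}$ and $\epsilon=\gamma_{k'}(s_{k'}-s_k)\ne0$. So $\mathcal U(\xi')+\mathcal U(\xi'')$ contains

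$$\operatorname{Re}\bar n^2(\tilde FF'-FF')=\epsilon(n\cdot F')^2,$$

$$\operatorname{Re}\bar n^2(\tilde F^2-F^2)=2\epsilon(n\cdot F)(n\cdot F')+\epsilon^2(n\cdot F')^2.$$

By (8), it contains $|F'|^2$ and $F\cdot F'$. Passing back to $\xi$ gives $|F|^2$ in the same way. ∎

Define the *slots* of gap $g$ to be the sequence of subspaces

$$\mathbb RQ^{(g)},\,U_g,\,U_g,\,S_g,\,S_g,\dots\quad(g<m),\qquad\qquad U_m,\,U_m,\,S_m,\,S_m,\dots\quad(g=m).$$

**Proposition 2.** *Let $P'\subset P$ satisfy $|P''|\le|E(P'')|$ for all $P''\subset P'$. For generic data, the forms $Q_k$ in the gaps that meet $P'$ span a space of dimension at least $|P'|$.*

*Proof.* Fix a generic skeleton. In each gap, take as many initial slots as the gap has members of $P'$. Lemma 3 gives independent representatives, and we may take $Q^{(g)}$ to represent $\mathbb RQ^{(g)}$. We turn the other representatives into reduced forms in two stages.

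The space $U_g$ is spanned by $Q^{(g)}$ and the forms of idle links. Here $Q^{(g)}$ is already in the list if $g<m$, and is zero if $g=m$. By the exchange principle, each representative of a slot $U_g$ can be replaced by the form of an idle link. Two such links in one gap can be given different values of $s$.

In each gap that uses a slot $S_g$, now give these two links small nonzero values of $\gamma$. Keep the representatives of the slots $S_g$ fixed as polynomials in $\xi^{(g)}$. The list stays independent by continuity. By Lemma 4, $S_g$ is spanned by $Q(\xi),Q(\xi'),Q(\xi'')$ and the forms of idle links placed before, between or after the two links. By (6), the first three lie in the span of the reduced forms already chosen. So each remaining representative can be replaced by the form of an idle link in one of these positions.

Each gap has enough inner links for this construction, and any unused ones are left idle. We have found data at which the reduced forms of the gaps meeting $P'$ have rank at least $|P'|$. The same holds for generic data, where they have the same span as the $Q_k$. ∎

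### B. Positivity Analysis

For STLC we also need a positive definite annihilator. Positivity is not a generic algebraic property, so one example does not give it for a generic arm. We first construct a positive definite annihilator at a configuration with right angles, and then show that independence holds at nearby solutions.

**Proposition 3.** *Let $A$ be admissible. A generic arm has a configuration at which the forms $Q_k$, $k\in P$, are independent and are annihilated by a positive definite matrix.*

*Proof.* We may assume $P\ne\emptyset$. Admissibility then gives $m\ge2$ and $\nu_m\le2$.

If $\nu_m=2$, put $v=v_{N+1}$. Then

$$F_N=s_Nv,\qquad F_{N-1}=s_{N-1}v+\gamma_Ns_N(s_{N-1}-s_N)(n_N\cdot v)n_N.$$

For a generic arm, the components of $F_{N-1}$ along and across $n_N$ are nonzero multiples of those of $v$. Hence a matrix that annihilates $F_{N-1}^2$ annihilates both $D_{N-1}$ and $D_N$.

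This settles the case in which only gap $m$ is nonempty. Let $k\in\{N-1,N\}$ be its first inner link. For generic data $F_k$ maps $Y$ onto $\mathbb C$, so some positive definite $\Sigma$ annihilates $F_k^2$. Independence follows from Proposition 2.

From now on, some gap $g<m$ is nonempty. If $\nu_m=2$, admissibility then forces $m\ge3$. The *fixed forms* are the $Q^{(g)}$ of the nonempty gaps $g<m$, together with $\operatorname{Re}F_{N-1}^2$ and $\operatorname{Im}F_{N-1}^2$ if $\nu_m=2$. The *adjustable links* are all inner links, except for links $N-1$ and $N$ if $\nu_m=2$. We study the equations

$$\langle\Sigma,R\rangle=0\quad(R\text{ fixed}),\qquad\qquad\langle\Sigma,D_k\rangle=0\quad(k\text{ adjustable}). \tag{11}$$

For a generic arm, they imply that $\Sigma$ annihilates every $Q_k$, $k\in P$.

**Step 1: a positive definite solution.** A *block* is a maximal run of consecutive actuated joints, together with the links that touch them. There are at least two blocks, and every link that is not inner belongs to exactly one. Define $\theta^*$ by setting $n_k=1$ on odd-numbered blocks and on inner links, and $n_k=\mathrm i$ on even-numbered blocks.

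At $\theta^*$, system (3) splits into one system for the real $w_k$ and one for the imaginary $w_k$. Each $z_i$ drives only one of them. So if only one $z_i$ is nonzero, all $v_k,c_k,F_k$ are real, or all are imaginary. Every diagonal matrix therefore annihilates all $Q_k$, $D_k$ and $\operatorname{Im}F_k^2$, whatever $\pi$ is.

Define reference parameters $\pi_0$ by $\gamma_k=0$ and $\sigma_k=k$, with $s_k=1$ on the blocks and $s_k=t_0$ on the inner links. At $(\pi_0,\theta^*)$ we have $b_i=d_i\in\{1,\mathrm i\}$, and both values occur. Choose $\delta_1,\dots,\delta_m>0$ such that

$$\sum_{i\le g}\delta_ib_i^2\ne0\quad(g<m),\qquad\qquad\sum_{i\le m}\delta_ib_i^2=0\iff\nu_m=2.$$

Then choose $t_0\ne0$ such that $t_0^2\sum_{i\le g}\delta_ib_i^2+\sum_{i>g}\delta_ib_i^2\ne0$ for all $g<m$.

If $\nu_m\neq2$, put $\Sigma(\pi)=\operatorname{diag}(\delta_i)$. If $\nu_m=2$, also multiply the entries belonging to even-numbered blocks by the factor that makes $\langle\Sigma,F_{N-1}^2\rangle=0$. This factor is a ratio of two sums of squares. It is rational in $\pi$ and equals $1$ at $\pi_0$.

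Thus $(\theta^*,\Sigma(\pi))$ solves (11), and $\Sigma(\pi)$ is positive definite for a generic arm. We call $(\pi_0,\theta^*,\Sigma(\pi_0))$ the *reference point*.

**Step 2: the reference point is nonsingular.** Choose the following unknowns for (11).

- For each fixed $Q^{(g)}$, use the entry $\Sigma_{g,g+1}$. By (7), the monomial $z_gz_{g+1}$ has coefficient $\pm1$ in $Q^{(g)}$ and occurs in no other $Q^{(h)}$.
- If $\nu_m=2$, use $\Sigma_{mm}$ and a common rotation of the links of the last block. The corresponding derivatives of $\langle\Sigma,F_{N-1}^2\rangle$ are nonzero. The first is real and the second is imaginary.
- For each adjustable link, use $\theta_k$. The derivative of $\langle\Sigma,D_k\rangle$ is $-2\langle\Sigma,F_k^2\rangle$, which is nonzero by the choice of $\delta_i$ and $t_0$.

At $\gamma=0$, diagonal matrices annihilate the $Q^{(g)}$ at all angles, and the angle of an idle link enters only its own equation. The Jacobian is therefore block triangular and invertible. Near the reference point, the solutions $(\pi,\theta,\Sigma)$ of (11) form an analytic graph over $\pi$ and the remaining variables.

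**Step 3: there are arbitrarily close solutions with independent reduced forms.** All changes in this step are arbitrarily small. After each change, the angles of the adjustable links are determined from (11).

For $\xi=(v,c)$, put

$$B(t)=\langle\Sigma,(tv+c)^2\rangle,\qquad L(t)=\operatorname{Im}\big(\overline{B(t)}\,(tv+c)^2\big),\qquad t\in\mathbb R.$$

An idle adjustable link with $s_k=t$ near $t_0$ has $\bar n_k^2B(t)$ real and nonzero. Its form $D_k$ is thus a nonzero multiple of $L(t)$.

Call $B$ *simple* if $\operatorname{Re}B$ and $\operatorname{Im}B$ have nonzero resultant as binary quadratics. This is an open condition. If $B$ is simple, then

$$\operatorname{span}\{L(t):t\text{ in any interval}\}=\mathcal U_0(\xi)\cap\Sigma^\perp. \tag{12}$$

Indeed, each $L(t)$ belongs to the right side. Let $\Sigma'$ annihilate every $L(t)$, and let $B'$ be its polynomial. Then $\operatorname{Re}B\operatorname{Im}B'=\operatorname{Im}B\operatorname{Re}B'$, so $B'=\lambda B$ for a real constant $\lambda$. Hence $\Sigma'-\lambda\Sigma$ annihilates $\mathcal U_0(\xi)$, and $\Sigma'$ annihilates the right side. This proves (12).

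*(a) Reaching a generic skeleton.* At first keep $\gamma=0$ and $\Sigma=\operatorname{diag}(\delta_i)$. The $b_i$ can be varied freely through the $x_{a_i}$. If $\nu_m=2$, add $\mathrm i\epsilon/\delta_1$ to $b_1^2$ and subtract $\mathrm i\epsilon/\delta_2$ from $b_2^2$. This preserves (11) and makes $b_1^2,b_3^2$ independent over $\mathbb R$. The two fixed forms at the tip then have independent diagonal parts, while the $Q^{(g)}$ have zero diagonal. So in all cases the fixed forms are now independent.

For $g<m$, the polynomial of $\xi^{(g)}$ is $B_g(t)=\alpha_gt^2+\beta_g$, where

$$\alpha_g=\sum_{i\le g}\delta_ib_i^2\ne0,\qquad\beta_g=\sum_{i>g}\delta_id_i^2.$$

Adding one complex number to all $x_k$ of the last block changes no $b_i$. In this way we arrange that $x_{a_m}^2\notin\mathbb R\alpha_g$ for all $g<m$. Then $\operatorname{Im}(\bar\alpha_g\beta_g)$ is a nonzero quadratic polynomial in $s_{a_m}$. A small change of $s_{a_m}$ makes all these numbers nonzero, so every $B_g$ with $g<m$ is simple.

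Because the fixed forms are independent, every nearby skeleton has a nearby $\Sigma$ that annihilates them. Move to a generic skeleton, and let $Z$ be the space of symmetric matrices annihilating its fixed forms.

*(b) Choosing representatives in $\Sigma^\perp$.* This is the generic hyperplane argument of [15]. Take the first $\nu_g$ slots of each gap. The fixed forms represent the slots $\mathbb RQ^{(g)}$, and both slots $U_m$ if $\nu_m=2$. Number the other slots by $j$. In each gap there are as many of them as adjustable links.

Since the inequalities defining admissibility are strict, Lemma 3 still applies when any one slot $j$ is repeated. Choose generic elements $R_j,R_j'$ of each slot $j$. Then the fixed forms, all the $R_i$, and any single $R_j'$ are independent. Some $\Sigma_0\in Z$ therefore annihilates every $R_j$ and no $R_j'$.

For $\Sigma\in Z$, the form

$$\hat R_j=\langle\Sigma,R_j'\rangle R_j-\langle\Sigma,R_j\rangle R_j'$$

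lies in slot $j$ and in $\Sigma^\perp$. The fixed forms and the $\hat R_j$ are independent for $\Sigma=\Sigma_0$, hence for a dense set of $\Sigma\in Z$. Move $\Sigma$ into that set.

*(c) Realizing the representatives.* We repeat the two stages of Proposition 2 inside $\Sigma^\perp$. By (12), for a nonempty gap $g<m$, the space $U_g\cap\Sigma^\perp$ is spanned by $Q^{(g)}$ and the $L(t)$. If $\nu_m=1$, then $c^{(m)}=0$ and $B(t_0)\neq0$, so $U_m\cap\Sigma^\perp$ is spanned by $L(t_0)$. Thus the representatives of the slots $U_g$ can be replaced by forms of idle links satisfying (11), with distinct values of $s$ near $t_0$.

In each gap that uses a slot $S_g$, give the two chosen links small nonzero $\gamma$, and solve (11) again by Step 2. The idle links do not affect the other equations. Keep each remaining $\hat R_j$ fixed as a polynomial in $\xi^{(g)}$, and subtract the small multiple of $|\xi^{(g)}|^2$ that returns it to $\Sigma^\perp$. The list stays independent, and the polynomials $B$ of $\xi,\xi',\xi''$ stay simple.

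Two consecutive spaces in Lemma 4 share the form $\operatorname{Re}(\bar n_k^2F_k^2)$ of the link between them, and $\Sigma$ does not annihilate this form. Hence

$$S_g\cap\Sigma^\perp=(\mathcal U(\xi)\cap\Sigma^\perp)+(\mathcal U(\xi')\cap\Sigma^\perp)+(\mathcal U(\xi'')\cap\Sigma^\perp).$$

By (6) and (12), this space is spanned by reduced forms already chosen and by the forms $L(t)$ at the three positions. Each remaining representative can thus be replaced by the form of an idle link satisfying (11).

All inner links have the same $s,\gamma,\theta$ at the reference point. So the resulting solution is close to it, in whatever order these links are placed. Finally, if $\nu_m=2$, turn the idle link $N$ so that $n_N^2\ne\pm n_{N-1}^2$. Then $D_{N-1},D_N$ span the same plane as the two fixed forms at the tip. All reduced forms are now independent.

**Step 4: passage to a generic arm.** Let $\Delta$ be the Gram determinant of the coefficient vectors of the reduced forms. The Jacobian determinant of Step 2, evaluated at $(\theta^*,\Sigma(\pi))$, is a nonzero rational function of $\pi$. Wherever it is defined and nonzero, the nearby solutions of (11) with that value of $\pi$ form a graph over the remaining variables.

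Expand $\Delta$ along this graph in a Taylor series centered at $(\theta^*,\Sigma(\pi))$. By implicit differentiation, each coefficient is a rational function of $\pi$, defined at $\pi_0$. If all coefficients vanished identically, $\Delta$ would vanish on all solutions near the reference point, contrary to Step 3.

So one coefficient is a nonzero rational function, and it is nonzero for a generic arm. That arm has solutions of (11) with $\Delta\ne0$ arbitrarily close to $(\theta^*,\Sigma(\pi))$. At those close enough, $\Sigma$ is positive definite. ∎

### C. $N$-Link Results

**Theorem 3.** *For a generic $N$-link horizontal manipulator with bounded torques, the following holds for every set $A$ of actuated joints.*

1. *If $A$ is admissible, the manipulator is STLC from $(q,0)$ for all $q$ in a nonempty open set.*
2. *If $A$ is not admissible, the configurations $q$ for which it is STLC from $(q,0)$ lie in a proper real-analytic subset. In particular, they are nowhere dense and have measure zero.*

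*Proof.* There are finitely many sets $A$, so they can be treated separately.

**Case 1: $A$ is admissible.** Combine Proposition 3 with Proposition 1(i).

**Case 2: $A$ is not admissible.** If $1\notin A$, then $p_1$ is conserved and STLC fails everywhere. Let $1\in A$. Adding motors preserves STLC, so we may assume that $A$ is maximal among the placements that are not admissible.

Choose a minimal nonempty $P_0\subset P$ with $|E(P_0)|\le|P_0|$. Minimality gives $|E(P_0)|=|P_0|$, and $P_0$ satisfies the assumption of Proposition 2. Let $J_0$ be the set of gaps that it meets, and put $\Lambda=\bigcup_{g\in J_0}\Lambda_g$.

We claim that every unactuated joint sees only motors in $\Lambda$. Suppose that $k\in P$ sees a motor $i\notin\Lambda$. The gap of $k$ lies in $[i-2,i+1]$, while every gap of $J_0$ is at most $i-3$ or at least $i+2$. Putting a motor at $k$ therefore does not change the motors seen by any member of $P_0$. The larger placement is still not admissible, which contradicts maximality.

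For generic data, Lemma 1 and Proposition 2 show that the $Q_k$ in the gaps $J_0$ span all of $\sum_{g\in J_0}S_g$. Near a generic configuration $q_0$ we can thus write

$$\sum_{g\in J_0}|\xi^{(g)}|^2=\sum_{k\in P}\lambda_k(q)Q_k,$$

with $\lambda$ continuous and nonzero. The left side is positive definite in the variables $y_i$, $i\in\Lambda$. By the claim, every $\xi_k$ with $k\in P$ depends only on these variables. Proposition 1(ii) shows that STLC fails at $(q_0,0)$. ∎

**Corollary 3.1.** *For a generic manipulator with $N\ge5$ links, the least number of motors that gives STLC from a nonempty open set of equilibrium configurations is $\lceil(N+7)/5\rceil$. With fewer motors, however they are placed, STLC fails at almost every configuration.*

*Proof.* An admissible placement with $m\le2$ has $N\le4$. For $m\ge3$, there are $4m-6$ pairs with $0\le j-i\le3$. Taking $P'=P$ gives $N-m\le4m-7$, that is, $m\ge(N+7)/5$.

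Conversely, take $\nu_1\le5$, $\nu_g\le4$ for $2\le g\le m-2$, and $\nu_{m-1}=\nu_m=0$. This allows any number of unactuated joints up to $4m-7$. The first gap met by a set $P'$ sees more pairs than it has joints, and each later gap adds at least four new pairs. So the placement is admissible. ∎

**Remark 1.** An 18-link arm needs five motors, and joints $1,7,12,17,18$ are an admissible choice. Ten consecutive unactuated joints are never admissible, and neither are three at the tip. The chains in [8], [9] do not contradict this, because hinging at the center of percussion is the nongeneric condition $\kappa_k=0$. With one unactuated joint, admissibility reduces to the conditions $1\in A$ and $N\ge3$ found in [7].

Theorem 3 does not say that the open set is dense. This can be achieved with about three motors for every seven joints.

**Theorem 4.** *Leave joints $7j+3,\dots,7j+6$ unactuated for $0\le j<\lfloor(N-1)/7\rfloor$, and actuate all others. A generic manipulator is then STLC from $(q,0)$ for all $q$ outside a proper real-analytic subset.*

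*Proof.* The nonempty gaps are $2,5,8,\dots$. Each has four joints and sees four motors, and consecutive ones see exactly one motor in common. By Proposition 2, the $Q_k$ are independent for generic data.

In one such gap, let $k-1,k,k+1$ be the inner links. The map $\xi_k\mapsto(F_{k-1},F_{k+1})$ is invertible when $\gamma_k=0$ and $s_{k-1}\ne s_{k+1}$, hence for generic data. Take the identity matrix in the four real coordinates of $(F_{k-1},F_{k+1})$. It annihilates $D_{k-1}$ and $D_{k+1}$.

Reflection in the line $\mathbb Rn_k$ commutes with this coordinate map and with $G_k$. It preserves the identity matrix and changes the signs of $Q_k$ and $Q_{k+1}$. So these two forms are annihilated as well. By (6), all four forms of the gap are annihilated.

Express this matrix in the coordinates $y_i$, $i\in\Lambda_g$. It is the Gram matrix of four independent vectors. Rescale the matrices of successive gaps so that they agree on their common diagonal entry. The quadruples can then be placed in $\mathbb R^m$ so that consecutive ones share the vector with the common index and all distinct vectors are independent. Complete them to a basis. Its Gram matrix is positive definite and annihilates every $Q_k$, $k\in P$, so Proposition 1(i) applies. ∎

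## VI. Conclusions

For a generic horizontal planar manipulator with bounded torques, the positions of the motors alone decide whether STLC holds on an open set of equilibrium configurations. The forms that drive the unactuated momenta lie in a banded space, and each additional motor adds four dimensions to it. This gives the exact minimum of $\lceil(N+7)/5\rceil$ motors for $N\ge5$.

The results do not classify nongeneric arms, or the exceptional configurations of placements that are not admissible. The least number of motors that gives STLC at almost every configuration also remains open. Up to additive constants, it lies between $N/5$ and $3N/7$.

## VII. Appendix

### A. Model Details

The center of mass of link $k$ has velocity $v_k+\rho_kw_k$. The kinetic energy is therefore

$$\mathcal K=\frac12\sum_k\Big(\mu_k|v_k+\rho_kw_k|^2+\frac{I_k}{l_k^2}|w_k|^2\Big)=\frac12\sum_{j,k}s_{\max(j,k)}\,w_j\cdot w_k+\frac12\sum_k\kappa_k|w_k|^2.$$

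Since $F_k=\sum_js_{\max(j,k)}w_j$, we have

$$p_k-p_{k+1}=\frac{\partial\mathcal K}{\partial\dot\theta_k}=l_k\,n_k\cdot(F_k+\kappa_kw_k).$$

This gives (3), because $w_k$ is parallel to $n_k$.

Changing $q_k$ with $\dot q$ fixed rotates all $w_j$, $j\ge k$, together. The only part of $\mathcal K$ that changes is $v_k\cdot c_k$. Hence $\partial\mathcal K/\partial q_k=v_k\cdot\mathrm ic_k=Q(\xi_k)$, and Lagrange's equations give (2).

### B. Proof of Proposition 1

(i) Write $\Sigma=\sum_ie_ie_i^{\mathsf T}$ for a basis $e_1,\dots,e_m$ of $Y$. After scaling $\Sigma$, the torques $\sum u_ie_i$ with $|u_i|\le1$ respect the given bound.

Let $M$ be the inertia matrix, and let $\mathbf Q$ be the symmetric bilinear map with $\mathbf Q(p,p)=(Q(\xi_k))_{k\le N}$. In the coordinates $(q,p)$,

$$f_0=(M^{-1}p,\mathbf Q(p,p)),\qquad f_i=(0,e_i),\qquad[f_i,[f_j,f_0]]=(0,2\mathbf Q(e_i,e_j)).$$

Since the $Q_k$, $k\in P$, are independent, the last two families span all momentum directions at $q_0$. For a field $h=(0,h_0(q))$, we have $[h,f_0]=(M^{-1}h_0,0)$ at $p=0$. So the brackets of degree at most four span the tangent space.

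Bad brackets have odd degree, and only degrees one and three remain to be checked. The field $f_0$ vanishes at the equilibrium. The symmetrization of a bad bracket of degree three is a multiple of $\sum_i(0,\mathbf Q(e_i,e_i))$. Its unactuated components are $\langle\Sigma,Q_k\rangle=0$, so it is a combination of $f_1,\dots,f_m$. Theorem 1 gives STLC.

Near $q_0$ the forms stay independent, so their annihilator varies continuously and still contains a positive definite matrix.

(ii) Consider a trajectory starting at $(q_0,0)$. For a short time, uniform over the bounded controls, $q$ stays near $q_0$ and $|p|\le1$. Split $p=p_A+p_P$ into its actuated and unactuated parts, and put

$$\Phi=\sum_{k\in P}|\xi_k(q,p_A)|^2,\qquad\Psi(t)=\int_0^t\Phi.$$

Below, $C$ denotes constants independent of the control. We have $\xi_k(q,p)=\xi_k(q,p_A)+O(|p_P|)$ and $|Q(\xi)|\le|\xi|^2$. Eq. (2), the assumption and Young's inequality give

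$$|\dot p_P|\le C(\Phi+|p_P|^2),\qquad\lambda(q_0)^{\mathsf T}\dot p_P\ge\tfrac\varepsilon2\Phi-C|p_P|^2.$$

By the first estimate and Gronwall's inequality, $|p_P(t)|^2\le|p_P(t)|\le C\Psi(t)$. The second estimate then gives

$$\lambda(q_0)^{\mathsf T}p_P(t)\ge\big(\tfrac\varepsilon2-Ct\big)\Psi(t)\ge0$$

for small $t$. The reachable set lies in a half-space whose boundary contains the equilibrium. ∎

### C. Proof of Lemma 2

In every skeleton $c^{(m)}=0$, so $U_m$ is spanned by the real and imaginary parts of $(v^{(m)})^2$. Each $y_i$ with $i\in\Lambda_m$ equals $\alpha\cdot v^{(m)}$ for some $\alpha\ne0$. By (8), $U_m+\mathbb Ry_i^2=S_m$.

By Lemma 1, every other claim amounts to a lower bound on the rank of a list of forms. It suffices to check each bound on one skeleton. Unless stated otherwise, we use (7) with generic $b_i,d_i$. The proof of Lemma 1 applies to the corresponding vectors $\zeta_i$.

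*(a)* For $g\neq h$, put $i=\max(g,h)$. The difference $\xi^{(g)}-\xi^{(h)}$ takes values in the plane $\Pi=\operatorname{span}(\zeta_{i-1},\zeta_i)$. The quadratic functions on $\mathbb C^2/\Pi$ form a three-dimensional space. By (8), this space is a complement of $\mathcal U$ when $\Pi=\{\operatorname{Re}v=\operatorname{Re}c=0\}$, and hence for a generic plane.

So every quadratic function $R$ is the sum of an element of $\mathcal U$ and a function that takes equal values on $\xi^{(g)}$ and $\xi^{(h)}$. Therefore

$$R(\xi^{(g)})-R(\xi^{(h)})\in U_g+U_h, \tag{13}$$

which proves (a).

*(b)* The bound $3$ follows from $\dim\mathcal U=7$, and $g=m$ was treated above. For $g=1$ we have $(\mathrm ib_1)\cdot v^{(1)}=0$. By (8), both $|v^{(1)}|^2$ and $v^{(1)}\cdot c^{(1)}$ lie in $U_1$.

For $g=m-1$, put $a=a_m$ and take a skeleton in which only $\gamma_a$ is nonzero, with $\gamma_a$ small and the other data generic. By (5),

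$$\xi^{(m)}=G_a(\xi^{(m-1)}+z_m\zeta_m).$$

Choose $e\ne0$ orthogonal to the second component of $G_a\zeta_m$. That component is close to $-d_m$, so $e$ is neither parallel nor orthogonal to $n_a$. With $\xi^{(m-1)}=(v,c)$, the identity $e\cdot c^{(m)}=0$ becomes

$$\alpha\cdot v+\beta\cdot c=0,\qquad\alpha=\chi s_an_a,\qquad\beta=e+\chi n_a,\qquad\chi=\gamma_as_a(e\cdot n_a)\ne0.$$

The numbers $\alpha,\beta$ are independent over $\mathbb R$. Multiply the relation by $\alpha'\cdot v$ and by $\alpha'\cdot c$, for arbitrary $\alpha'\in\mathbb C$, and apply (8). It follows that $|v|^2$, $v\cdot c$ and $|c|^2$ all lie in $U_{m-1}$.

*(c)* By (13), the class of $R(\xi^{(g)})$ modulo $\sum_CU_h$ is the same for all $g\in C$. Taking $g=1$ shows that it is zero for $R=|v|^2$ and $R=v\cdot c$. Taking $g=m$ shows that it is zero for $R=|c|^2$.

*(d)* First let $m\ge4$, and use the relations $r_j$ of Lemma 1. For $2\le g\le m-2$, the vectors $\xi^{(g)}(r_{g+2})$ and $\xi^{(g)}(r_{g-1})$ are nonzero multiples of $\zeta_g$ and $\zeta_{g+1}$. The bilinear form of $Q$ does not vanish on this generic pair. So $Q^{(g)}$ contains the monomial $y_{g-1}y_{g+2}$, which occurs in no $S_h$ with $h\ne g$.

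For $g=1$, the vector $\xi^{(1)}(r_3)$ is a nonzero multiple of $\zeta_1$. The vector $\xi^{(1)}(r_1)$ spans the intersection of $\operatorname{span}(\zeta_{-1},\zeta_0,\zeta_1)$ with the generic plane $\operatorname{span}(\zeta_2,\zeta_3)$. It thus spans a generic line in a hyperplane containing $\zeta_1$. Since $Q(\zeta_1)\ne0$, the form $Q^{(1)}$ contains $y_1y_3$. This monomial occurs only in $S_1$ and $S_2$.

The same argument from the other end shows that $Q^{(m-1)}$ contains $y_{m-2}y_m$, which occurs only in $S_{m-2}$ and $S_{m-1}$. Note that $E_1\not\subset E(K)$ implies $1,2\notin K$, and that $E_{m-1}\not\subset E(K)$ implies $m-2,m-1\notin K$. In a linear relation modulo $\sum_KS_h$, these monomials force first the coefficients with $2\le g\le m-2$ to vanish, and then the other two.

For $m=3$, both $E_1$ and $E_2$ contain all pairs. It suffices to show that $Q^{(1)},Q^{(2)}$ are independent modulo $S_3$ for one choice of $b_i,d_i$. Take generic $b_i$ and $d_3=b_3$, so that $Q^{(2)}=z_3\operatorname{Im}(v^{(3)}\bar b_3)$. Let $z^\circ$ span the kernel of $v^{(3)}$. All its coordinates are nonzero. The forms in $S_3$ vanish at $z^\circ$ together with their differentials. The form $Q^{(2)}$ vanishes there but its differential does not, and $Q^{(1)}(z^\circ)\ne0$ for a suitable $d_2$. This gives independence.

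For $m=2$, the form $Q^{(1)}$ is a nonzero multiple of $z_1z_2$. A form $\operatorname{Re}\big(\alpha(z_1b_1+z_2b_2)^2\big)$ without square terms has $\alpha=0$, because $b_1^2,b_2^2$ are independent over $\mathbb R$. Hence $Q^{(1)}\notin U_2$. For $m=1$ there is nothing to prove. ∎
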